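# A SHORT PROOF OF CONSISTENCY FOR PSEUDO-LIKELIHOOD EQUATIONS WITH LONGITUDINAL DATA

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Balan and Schiopu-Kratina [*Ann. Statist.* **33** (2005) 522–541] on the existence and weak consistency of roots of pseudo-likelihood equations. The published statement omits a condition on the inverse of the estimated correlation matrix, and we show that it is false as printed. We prove it under a weaker condition than the one used tacitly in the original argument.

*AMS subject classifications.* Primary 62F12; secondary 62J12.

*Key words and phrases.* Generalized estimating equations, estimated correlation matrix, consistency, fixed point theorem.

**1. Introduction.** The generalized estimating equations (GEE) of Liang and Zeger (1986) account for the dependence among repeated measurements through a "working" correlation matrix. Xie and Yang (2003) developed their asymptotic theory for nonrandom working matrices. Balan and Schiopu-Kratina (2005), hereafter BS, treated a two-step procedure in which this matrix is computed from the residuals of a preliminary fit. Their main result (Theorem 3) asserts that the resulting *pseudo-likelihood equation* has a weakly consistent sequence of roots.

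The proof in BS compares the equation with one that has nonrandom weights. It splits both Jacobians into three parts, controls these with the help of lemmas of Xie and Yang (2003), and concludes by a result on injective maps. The closest simplification known to us is due to Wang (2011). Following Portnoy (1984), she replaces injectivity by a sign condition on a sphere [Theorem 6.3.4 of Ortega and Rheinboldt (1970)]. Her Theorem 3.6 allows the dimension to grow, but assumes binary responses, a common nonsingular correlation matrix and design eigenvalues of order $n$. Its proof retains the comparison equation and the analysis of the Jacobians, which occupy five lemmas.

We borrow the sign condition from this work, and from BS the device of expanding in the entries of the weight matrix. Our simplification comes from observing that, up to a small remainder, the errors enter the equation only through their projection on a nonrandom subspace of bounded dimension. This gives one deterministic inequality, valid for all weight matrices at once. No Jacobian or comparison equation is needed, and the weights do not have to converge.

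The statement itself requires a correction. In proving their Proposition 3 and Lemmas A.2–A.4, BS pass from $\widetilde{\mathcal R}_n-\mathbf R_n\xrightarrow{P}0$, where $\widetilde{\mathcal R}_n$ is the estimated correlation matrix and $\mathbf R_n$ is its mean, to

$$\widetilde{\mathcal R}_n^{-1}-\mathbf R_n^{-1}\xrightarrow{P}0. \tag{1}$$

Their hypotheses allow $\mathbf R_n$ to approach a singular matrix. In that case both (1) and the conclusion of the theorem can fail, so the literal statement cannot be proved. We prove it under the condition $\|\widetilde{\mathcal R}_n^{-1}\|=O_P(\|\mathbf R_n^{-1}\|)$, which is weaker than (1). None of the stated hypotheses is strengthened, and under the nonsingularity hypothesis (H) of BS nothing has to be added.

Section 2 contains the main result, Theorem 2(i), whose proof consists of Lemma 1 and Theorem 1. Section 3 deduces asymptotic normality from the same lemma. The counterexample is in the Appendix.

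We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $|\cdot|$ for the Frobenius norm. For $n\times m$ matrices $\mathbf U,\mathbf V$ with columns $\mathbf U_j,\mathbf V_k$, and a symmetric positive definite matrix $\mathbf Q=(q_{jk})$, we set

$$\langle\mathbf U,\mathbf V\rangle_{\mathbf Q}:=\sum_{j,k=1}^m q_{jk}\mathbf U_j^T\mathbf V_k .$$

This is an inner product, and its norm satisfies $|\mathbf U|_{\mathbf Q}\le\|\mathbf Q\|^{1/2}|\mathbf U|$. The letter $C$ stands for constants that do not depend on $n$.

The model is that of BS. Subject $i$ has responses $y_{i1},\dots,y_{im}$ and nonrandom covariates $\mathbf x_{i1},\dots,\mathbf x_{im}\in R^p$, with $m$ and $p$ fixed. The mean and variance of $y_{ij}$ are

$$\mu_{ij}(\beta)=\mu(\mathbf x_{ij}^T\beta),\qquad \sigma_{ij}^2(\beta)=\dot\mu(\mathbf x_{ij}^T\beta),$$

where $\mu$ is three times differentiable and $\dot\mu>0$. The parameter ranges over an open set $\mathcal B\subseteq R^p$, and its true value $\beta_0$ is omitted when it appears as an argument.

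Put $\mathbf X_i=(\mathbf x_{i1},\dots,\mathbf x_{im})^T$, $\mathbf A_i(\beta)=\operatorname{diag}(\sigma_{ij}^2(\beta))_{j\le m}$ and $\varepsilon_i(\beta)=(y_{ij}-\mu_{ij}(\beta))_{j\le m}$. The $\varepsilon_i$ are assumed to be martingale differences for their natural filtration $(\mathcal F_i)$. Finally, let $\mathbf y_i^*=\mathbf A_i^{-1/2}\varepsilon_i$, $\bar{\mathbf R}_i=E(\mathbf y_i^*\mathbf y_i^{*T})$ and $\bar{\bar{\mathbf R}}_n=n^{-1}\sum_{i\le n}\bar{\mathbf R}_i$.

**2. Asymptotic existence and consistency.** For a weight matrix $\mathbf Q$, let

$$\mathbf g_n(\beta;\mathbf Q):=\sum_{i=1}^n\mathbf X_i^T\mathbf A_i(\beta)^{1/2}\,\mathbf Q\,\mathbf e_i(\beta),\qquad \mathbf e_i(\beta):=\mathbf A_i(\beta)^{-1/2}\varepsilon_i(\beta).$$

The preliminary estimator $\tilde\beta_n$ satisfies

$$P(\mathbf g_n(\tilde\beta_n;\mathbf I)=0)\to1\quad\text{and}\quad\tilde\beta_n\xrightarrow{P}\beta_0. \tag{2}$$

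The pseudo-likelihood equation is $\tilde{\mathbf g}_n(\beta)=0$, where

$$\tilde{\mathbf g}_n(\beta):=\mathbf g_n(\beta;\widetilde{\mathcal R}_n^{-1}),\qquad \widetilde{\mathcal R}_n:=\frac1n\sum_{i=1}^n\mathbf e_i(\tilde\beta_n)\mathbf e_i(\tilde\beta_n)^T .$$

Given nonrandom positive definite matrices $\mathbf R_n$, define

$$\mathbf H_n:=\sum_{i=1}^n\mathbf X_i^T\mathbf A_i^{1/2}\mathbf R_n^{-1}\mathbf A_i^{1/2}\mathbf X_i,\qquad \pi_n:=\|\mathbf R_n\|\,\|\mathbf R_n^{-1}\|,\qquad\tilde\tau_n:=m\|\mathbf R_n^{-1}\|,$$

$$\tilde\gamma_n:=\tilde\tau_n\max_{i\le n,\,j\le m}\mathbf x_{ij}^T\mathbf H_n^{-1}\mathbf x_{ij},\qquad \widetilde B_n(r):=\{\beta:\|\mathbf H_n^{1/2}(\beta-\beta_0)\|\le\tilde\tau_n^{1/2}r\}.$$

We consider the following conditions:

$(\widetilde{\mathrm{AH}})$ for each $r>0$, the ratios $\ddot\mu/\dot\mu$ and $\mu^{(3)}/\dot\mu$ at $\mathbf x_{ij}^T\beta$ are bounded uniformly in $n$, $i\le n$, $j\le m$ and $\beta\in\widetilde B_n(r)$;

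$(\widetilde{\mathrm I}_w)$ $\lambda_{\min}(\mathbf H_n)/\tilde\tau_n\to\infty$;

$(\widetilde{\mathrm C}_w)$ $\pi_n^2\tilde\gamma_n\to0$ and $n^{1/2}\pi_n\tilde\gamma_n\to0$.

When $\mathbf R_n=\mathbf I$ we add the superscript "indep" to these quantities and call the three conditions $(\mathrm C)^{\rm indep}$. BS also introduce:

(C1) $\sup_iE\|\mathbf y_i^*\|^{2+\delta}<\infty$ for some $\delta\in(0,2]$;

(C2) $n^{-1}\sum_{i\le n}\mathcal V_i\xrightarrow{P}0$, where $\mathcal V_i=E(\mathbf y_i^*\mathbf y_i^{*T}\mid\mathcal F_{i-1})-\bar{\mathbf R}_i$;

(H) $\inf_n\lambda_{\min}(\bar{\bar{\mathbf R}}_n)>0$.

Theorem 3 of BS assumes that $\widetilde{\mathcal R}_n$ is a.s. invertible, that $(\mathrm C)^{\rm indep}$, (C1) and (C2) hold, and that $(\widetilde{\mathrm{AH}})$, $(\widetilde{\mathrm I}_w)$ and $(\widetilde{\mathrm C}_w)$ hold with $\mathbf R_n=E(\widetilde{\mathcal R}_n)$. It does not assume (H).

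We arrange the errors and the design in the $n\times m$ matrices

$$\mathbf Y:=(y_{ij}^*),\qquad\mathbf Z(h):=(\sigma_{ij}\mathbf x_{ij}^Th),\quad h\in R^p,$$

so that $h^T\mathbf H_nh=|\mathbf Z(h)|^2_{\mathbf R_n^{-1}}$. Let $\phi=\frac12\log\dot\mu$ and $c_{ij}=\dot\phi(\mathbf x_{ij}^T\beta_0)$. Let $\Pi$ be the orthogonal projection of $R^n$ on the span $\mathcal L_n$ of the vectors

$$\big(Z_{ij}(\lambda)\big)_{i\le n}\quad\text{and}\quad\big(Z_{ij}(\lambda)\,c_{ik}\mathbf x_{ik}^Th\big)_{i\le n},\qquad j,k\le m,\quad\lambda,h\in R^p .$$

This space is nonrandom, and its dimension is at most $mp+m^2p^2$. Since martingale differences are uncorrelated, every column of $\mathbf Y$ has mean zero and identity covariance matrix. Hence

$$E|\mathbf Y|^2=mn,\qquad E|\Pi\mathbf Y|^2=m\dim\mathcal L_n\le C. \tag{3}$$

LEMMA 1. *Suppose that $\max_{i,j}|\mathbf x_{ij}^Th|\le t\le1$, and that $|\ddot\mu/\dot\mu|$ and $|\mu^{(3)}/\dot\mu|$ are at most $K$ between $\mathbf x_{ij}^T\beta_0$ and $\mathbf x_{ij}^T(\beta_0+h)$, for all $i\le n$, $j\le m$. Then for every $\lambda\in R^p$ and every positive definite $\mathbf Q$,*

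$$\big|\lambda^T\mathbf g_n(\beta_0+h;\mathbf Q)-\langle\mathbf Z(\lambda),\Pi\mathbf Y-\mathbf Z(h)\rangle_{\mathbf Q}\big|\le C\|\mathbf Q\|\,|\mathbf Z(\lambda)|\,\big\{t|\Pi\mathbf Y|+t^2|\mathbf Y|+t|\mathbf Z(h)|\big\},$$

*where $C$ depends only on $K$ and $m$.*

PROOF. Let $\beta=\beta_0+h$. On the intervals in question, $|\dot\phi|\le K/2$ and $|\ddot\phi|\le(K+K^2)/2$. Taylor's formula for $\phi$ and the mean value theorem for $\mu$ give

$$s_{ij}:=\frac{\sigma_{ij}(\beta)}{\sigma_{ij}}=\exp\{c_{ij}\mathbf x_{ij}^Th+O(t^2)\},\qquad W_{ij}:=\frac{\mu_{ij}(\beta)-\mu_{ij}}{\sigma_{ij}}=Z_{ij}(h)\{1+O(t)\}, \tag{4}$$

with constants depending only on $K$. By the definition of $\mathbf g_n$,

$$\lambda^T\mathbf g_n(\beta;\mathbf Q)=\sum_{j,k}q_{jk}\,(\mathbf Z_j(\lambda)+\mathbf d_{jk})^T(\mathbf Y_k-\mathbf W_k),$$

where $\mathbf d_{jk}\in R^n$ has $i$th component

$$Z_{ij}(\lambda)\Big(\frac{s_{ij}}{s_{ik}}-1\Big)=Z_{ij}(\lambda)\{c_{ij}\mathbf x_{ij}^Th-c_{ik}\mathbf x_{ik}^Th+O(t^2)\}.$$

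The part of $\mathbf d_{jk}$ that is linear in $h$ lies in $\mathcal L_n$. Therefore

$$\|\mathbf d_{jk}\|\le Ct|\mathbf Z(\lambda)|,\qquad\|(\mathbf I-\Pi)\mathbf d_{jk}\|\le Ct^2|\mathbf Z(\lambda)|.$$

Since $\mathbf Z_j(\lambda)\in\mathcal L_n$, the coefficient of $q_{jk}$ in the difference to be estimated is

$$\mathbf d_{jk}^T\Pi\mathbf Y_k+\{(\mathbf I-\Pi)\mathbf d_{jk}\}^T\mathbf Y_k-\mathbf d_{jk}^T\mathbf W_k-\mathbf Z_j(\lambda)^T\{\mathbf W_k-\mathbf Z_k(h)\}.$$

Apply the Cauchy–Schwarz inequality to each term, and use (4) and $|q_{jk}|\le\|\mathbf Q\|$. □

The lemma holds at every sample point, so $\mathbf Q$ may depend on the data in any way.

THEOREM 1. *Assume $(\widetilde{\mathrm{AH}})$, $(\widetilde{\mathrm I}_w)$ and $(\widetilde{\mathrm C}_w)$. Let $\mathcal R_n$ be random symmetric matrices, positive definite with probability tending to 1, such that*

$$\operatorname{tr}(\mathbf R_n^{-1}\mathcal R_n)=O_P(1),\qquad\|\mathcal R_n^{-1}\|=O_P(\tilde\tau_n). \tag{5}$$

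*Then there are random vectors $\hat\beta_n$ such that*

$$P(\mathbf g_n(\hat\beta_n;\mathcal R_n^{-1})=0)\to1,\qquad\|\mathbf H_n^{1/2}(\hat\beta_n-\beta_0)\|=O_P(\tilde\tau_n^{1/2}),\qquad\hat\beta_n\xrightarrow{P}\beta_0 .$$

PROOF. Write $\mathbf Q=\mathcal R_n^{-1}$ and $\mathbf g(h)=\mathbf g_n(\beta_0+h;\mathbf Q)$, and fix $\epsilon>0$. By (3) and (5), there is a constant $L$ such that, for large $n$, the inequalities

$$\mathcal R_n\le L\mathbf R_n,\qquad\|\mathbf Q\|\le L\tilde\tau_n,\qquad|\Pi\mathbf Y|\le L,\qquad|\mathbf Y|\le Ln^{1/2}$$

hold together with probability at least $1-\epsilon$. We work on this event and take $r=2L^2$. By $(\widetilde{\mathrm I}_w)$, the ellipsoids $\widetilde B_n(r)$ shrink to $\beta_0$, so they eventually lie in $\mathcal B$.

Let $\beta_0+h$ be on the boundary of $\widetilde B_n(r)$. Then

$$|\mathbf x_{ij}^Th|\le t:=r\tilde\gamma_n^{1/2},\qquad|\mathbf Z(h)|^2\le\|\mathbf R_n\|\tilde\tau_nr^2=m\pi_nr^2 .$$

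For large $n$, Lemma 1 applies with $\lambda=h$. Its error term is at most

$$C\tilde\tau_n\{(\pi_n\tilde\gamma_n)^{1/2}+(n\pi_n)^{1/2}\tilde\gamma_n+\pi_n\tilde\gamma_n^{1/2}\}=o(\tilde\tau_n),$$

by $(\widetilde{\mathrm C}_w)$ and $\pi_n\ge1$. Moreover,

$$|\mathbf Z(h)|_{\mathbf Q}^2\ge L^{-1}h^T\mathbf H_nh=4L^3\tilde\tau_n,\qquad|\Pi\mathbf Y|_{\mathbf Q}^2\le L^3\tilde\tau_n .$$

Thus, for large $n$, on the whole boundary,

$$h^T\mathbf g(h)\le-|\mathbf Z(h)|_{\mathbf Q}\big\{|\mathbf Z(h)|_{\mathbf Q}-|\Pi\mathbf Y|_{\mathbf Q}\big\}+o(\tilde\tau_n)\le-2L^3\tilde\tau_n+o(\tilde\tau_n)<0 .$$

It follows that $\widetilde B_n(r)$ contains a root. Otherwise

$$h\mapsto r\tilde\tau_n^{1/2}\,\mathbf g(h)/\|\mathbf H_n^{1/2}\mathbf g(h)\|$$

would map $\widetilde B_n(r)-\beta_0$ continuously into its boundary. By Brouwer's theorem this map would have a fixed point, at which $h^T\mathbf g(h)>0$.

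To define $\hat\beta_n$ independently of $\epsilon$, fix a closed ball in $\mathcal B$ centered at $\beta_0$. Take the root in this ball that minimizes $\|\mathbf H_n^{1/2}(\beta-\beta_0)\|$, breaking ties lexicographically so that the choice is measurable. If there is no root, take $\beta_0$. For large $n$, $\hat\beta_n$ is a root lying in $\widetilde B_n(r)$ with probability at least $1-\epsilon$. All three assertions follow. □

We can now state the main result. Part (i) is Theorem 3 of BS with the missing condition supplied. It does not require $(\mathrm C)^{\rm indep}$, (C1) or (C2).

THEOREM 2. *Suppose that one of the following holds:*

(i) *conditions $(\widetilde{\mathrm{AH}})$, $(\widetilde{\mathrm I}_w)$ and $(\widetilde{\mathrm C}_w)$ are satisfied with $\mathbf R_n=E(\widetilde{\mathcal R}_n)$, and*

$$\|\widetilde{\mathcal R}_n^{-1}\|=O_P(\|\mathbf R_n^{-1}\|); \tag{S}$$

(ii) *conditions $(\mathrm C)^{\rm indep}$, (C1), (C2) and (H) are satisfied.*

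*Then there are random vectors $\hat\beta_n$ such that $P(\tilde{\mathbf g}_n(\hat\beta_n)=0)\to1$ and $\hat\beta_n\xrightarrow{P}\beta_0$.*

PROOF. (i) We have $E\operatorname{tr}(\mathbf R_n^{-1}\widetilde{\mathcal R}_n)=m$. Markov's inequality and (S) give (5), and Theorem 1 applies.

(ii) By (H) and Proposition 1 below, $\widetilde{\mathcal R}_n$ is invertible with probability tending to 1, and both it and its inverse are $O_P(1)$. Theorem 1 applies with $\mathbf R_n=\mathbf I$. □

The next statement is the in-probability form of Theorem 1 of BS. It also follows quickly from our estimates.

PROPOSITION 1. *Under $(\mathrm C)^{\rm indep}$, estimators satisfying (2) exist. If (C1) and (C2) also hold, then $\widetilde{\mathcal R}_n-\bar{\bar{\mathbf R}}_n\xrightarrow{P}0$ for any such estimators.*

PROOF. Existence is Theorem 1 with $\mathcal R_n=\mathbf R_n=\mathbf I$. Any two roots $\beta,\beta'$ of $\mathbf g_n(\cdot\,;\mathbf I)$ satisfy

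$$\sum_{i,j}\mathbf x_{ij}^T(\beta-\beta')\{\mu_{ij}(\beta)-\mu_{ij}(\beta')\}=0 .$$

Since $\mu$ is strictly increasing, they coincide once $\mathbf H_n^{\rm indep}$ is nonsingular. Every sequence satisfying (2) therefore has the rate given in Theorem 1.

Let $\widetilde{\mathbf Y}$ have rows $\mathbf e_i(\tilde\beta_n)^T$. In the notation of (4), its entries are $(y_{ij}^*-W_{ij})/s_{ij}$. Hence, for fixed $r$ and large $n$,

$$|\widetilde{\mathbf Y}-\mathbf Y|\le C_r\{(\tilde\gamma_n^{\rm indep})^{1/2}|\mathbf Y|+1\}\qquad\text{on }\{\tilde\beta_n\in\widetilde B_n^{\rm indep}(r)\}. \tag{6}$$

By (3), $|\widetilde{\mathbf Y}-\mathbf Y|=o_P(n^{1/2})$, and so

$$\widetilde{\mathcal R}_n=n^{-1}\widetilde{\mathbf Y}^T\widetilde{\mathbf Y}=n^{-1}\mathbf Y^T\mathbf Y+o_P(1).$$

By (C2), it remains to show that the averages of the martingale differences $D_i=y_{ij}^*y_{ik}^*-E(y_{ij}^*y_{ik}^*\mid\mathcal F_{i-1})$ tend to 0 in probability. By (C1), the $D_i$ are bounded in $L^\alpha$ for $\alpha=1+\delta/2\in(1,2]$. The martingale inequality $E|\sum_iD_i|^\alpha\le2\sum_iE|D_i|^\alpha$ of von Bahr and Esseen (1965) then gives $E|n^{-1}\sum_{i\le n}D_i|^\alpha\le Cn^{1-\alpha}\to0$. □

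REMARK 1. Under the hypotheses of BS, relation (1) implies (S). Indeed, Proposition 1 gives $\|\widetilde{\mathcal R}_n^{-1}\|\ge m/\operatorname{tr}(\widetilde{\mathcal R}_n)\xrightarrow{P}1$, so (1) yields $\|\widetilde{\mathcal R}_n^{-1}\|/\|\mathbf R_n^{-1}\|\xrightarrow{P}1$. Theorem 2(i) therefore covers every case in which the original argument is valid, including those with $\lambda_{\min}(\mathbf R_n)\to0$.

The following result, proved in the Appendix, shows that (S) cannot be deleted.

PROPOSITION 2. *There is a model with independent subjects, $p=1$, $m=2$ and $\mu=\exp$ that satisfies the hypotheses of Theorem 3 of BS, with $\widetilde{\mathcal R}_n$ a.s. invertible for every $n\ge m$, and in which, for a fixed neighborhood $U$ of $\beta_0$,*

$$\liminf_{n\to\infty}P(\tilde{\mathbf g}_n\text{ has no root in }U)>0 .$$

(For $n<m$, the matrix $\widetilde{\mathcal R}_n$ is singular in every model.)

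**3. Asymptotic normality.** Lemma 1 also yields the limit law in Theorem 5 of BS. Let

$$\mathbf M_n:=\sum_{i=1}^n\mathbf X_i^T\mathbf A_i^{1/2}\mathbf R_n^{-1}\bar{\mathbf R}_i\mathbf R_n^{-1}\mathbf A_i^{1/2}\mathbf X_i,\qquad\gamma_n^{(D)}:=\max_{i\le n}\|\mathbf R_n^{-1/2}\mathbf A_i^{1/2}\mathbf X_i\mathbf H_n^{-1/2}\|^2 .$$

We use three further conditions, all implied by the hypotheses of that theorem:

(H′) $\inf_i\lambda_{\min}(\bar{\mathbf R}_i)>0$;

(C2)′ $\max_{i\le n}\lambda_{\max}(\mathcal V_i)\xrightarrow{P}0$;

(N) $\gamma_n^{(D)}\to0$, and $\sup_iE(\|\mathbf y_i^*\|^{2+\delta}\mid\mathcal F_{i-1})<\infty$ a.s. for some $\delta>0$.

THEOREM 3. *Let $\mathbf R_n-\bar{\bar{\mathbf R}}_n\to0$. Under the conditions of Theorem 2(ii), together with (H′), (C2)′ and (N), the estimator constructed there satisfies*

$$\mathbf M_n^{-1/2}\mathbf H_n(\hat\beta_n-\beta_0)\xrightarrow{d}N(0,\mathbf I).$$

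PROOF. For large $n$, the eigenvalues of $\mathbf R_n$ and of all the $\bar{\mathbf R}_i$ lie in a fixed compact subset of $(0,\infty)$. Hence $\mathbf M_n$, $\mathbf H_n$ and $\mathbf H_n^{\rm indep}$ are bounded by constant multiples of one another.

Fix a unit vector $v$, and put $\lambda=\mathbf M_n^{-1/2}v$ and $h=\hat\beta_n-\beta_0$. Then $|\mathbf Z(\lambda)|\le C$, $|\mathbf Z(h)|=O_P(1)$ and $\max_{i,j}|\mathbf x_{ij}^Th|=o_P(n^{-1/4})$. By Lemma 1 and (3),

$$\langle\mathbf Z(\lambda),\Pi\mathbf Y-\mathbf Z(h)\rangle_{\widetilde{\mathcal R}_n^{-1}}=o_P(1).$$

Here (1) does hold, by (H′) and Proposition 1. Both arguments of the inner product are $O_P(1)$, so we may replace $\widetilde{\mathcal R}_n^{-1}$ by $\mathbf R_n^{-1}$. This gives

$$v^T\mathbf M_n^{-1/2}\mathbf H_nh=\sum_{i=1}^n\mathbf b_{ni}^T\mathbf y_i^*+o_P(1),\qquad\mathbf b_{ni}:=\mathbf R_n^{-1}\mathbf A_i^{1/2}\mathbf X_i\lambda .$$

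The maximum in (C2)′ is nondecreasing in $n$, so $\mathcal V_i\le0$ a.s. As $E\mathcal V_i=0$, in fact $\mathcal V_i=0$ a.s. The conditional variances of the summands therefore add up to $\lambda^T\mathbf M_n\lambda=1$.

Also, $\sum_i\|\mathbf b_{ni}\|^2\le C$ and $\max_i\|\mathbf b_{ni}\|^2\le C\gamma_n^{(D)}$. By (N), the sum of the conditional absolute moments of order $2+\delta$ tends to 0 a.s., which implies the conditional Lindeberg condition. The martingale central limit theorem [Hall and Heyde (1980), Corollary 3.1] and the Cramér–Wold device finish the proof. □

REMARK 2. The matrix $E(\widetilde{\mathcal R}_n)$ depends on the values of $\tilde\beta_n$ on exceptional events, where BS set $\tilde\beta_n=\beta_0$. Do this outside $\{\tilde\beta_n\in\widetilde B_n^{\rm indep}(r_n)\}$, with $r_n\to\infty$ slowly enough. Then (2) is preserved, and (6) gives $E|\widetilde{\mathbf Y}-\mathbf Y|^2=o(n)$. Hence $E(\widetilde{\mathcal R}_n)-\bar{\bar{\mathbf R}}_n\to0$, and Theorem 3 applies with their choice $\mathbf R_n=E(\widetilde{\mathcal R}_n)$.

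## APPENDIX

We prove Proposition 2. In the example, rare events keep $E(\widetilde{\mathcal R}_n)$ from degenerating quickly, although with probability $1/2$ none of them ever occurs.

**A.1. The model.** Let $\mu=\exp$, $\mathcal B=R$ and $\beta_0=-\log2$. Take $\mathbf X_i=(2,4)^T$ for odd $i$ and $\mathbf X_i=(2,2)^T$ for even $i$, so that $x_{ij}\sigma_{ij}=1$. Set

$$y_{ij}=\mu_{ij}+\sigma_{ij}y_{ij}^*,\qquad\mathbf y_i^*=(\xi_i+\eta_i,\ \xi_i-\eta_i)^T,$$

where all the $\xi_i$ and $\eta_i$ are independent and symmetric. With $\rho_i=(i+1)^{-1/5}$, the variable $\xi_i$ is uniform on an interval and has variance $1-\rho_i$. The variable $|\eta_i|$ equals $(i+1)^{9/10}$ with probability $(i+1)^{-2}$ and is 0 otherwise.

Then $E\eta_i^2=\rho_i$ and $E|\eta_i|^{11/5}\le1$, so (C1) holds. Condition (C2) holds by independence. Since $\mathbf H_n^{\rm indep}=2n$ and $\dot\mu=\ddot\mu=\mu^{(3)}$, conditions $(\mathrm C)^{\rm indep}$ and $(\widetilde{\mathrm{AH}})$ hold as well.

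In terms of $s=e^{\beta-\beta_0}$,

$$w_{ij}:=x_{ij}\sigma_{ij}(\beta)=s^{x_{ij}/2},\qquad e_{ij}(\beta)=s^{-x_{ij}/2}\Big\{y_{ij}^*-\frac{s^{x_{ij}}-1}{x_{ij}}\Big\}. \tag{7}$$

With $\bar\xi=n^{-1}\sum_{i\le n}\xi_i$, the preliminary equation becomes

$$\frac1{2n}\sum_{i,j}\frac{s^{x_{ij}}-1}{x_{ij}}=\bar\xi .$$

Its left side vanishes at $s=1$ and has derivative at least $1/8$ on $[1/2,3/2]$. Let $\tilde s$ be its solution in $\{|s-1|\le n^{-1/3}/2\}$ if there is one, and let $\tilde s=1+n^{-1/3}/2$ otherwise. Since $\bar\xi=O_P(n^{-1/2})$, the estimator $\tilde\beta_n=\beta_0+\log\tilde s$ satisfies (2). Almost surely,

$$0<|\tilde s-1|\le\min\{8|\bar\xi|,\ n^{-1/3}/2\}. \tag{8}$$

By (7) and (8), $|e_{ij}(\tilde\beta_n)-y_{ij}^*|\le Cn^{-1/3}(1+|y_{ij}^*|)$. Hence

$$\mathbf R_n=E(\widetilde{\mathcal R}_n)=\bar{\bar{\mathbf R}}_n+O(n^{-1/3}).$$

The eigenvalues of $\bar{\bar{\mathbf R}}_n$ are $2\bar\rho_n$ and $2-2\bar\rho_n$, where $\bar\rho_n=n^{-1}\sum_{i\le n}\rho_i\asymp n^{-1/5}$. Therefore $\pi_n\asymp\tilde\tau_n\asymp n^{1/5}$, $\mathbf H_n\ge n/C$ and $\tilde\gamma_n=O(n^{-4/5})$. This gives $(\widetilde{\mathrm I}_w)$ and $(\widetilde{\mathrm C}_w)$.

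To check invertibility for $n\ge2$, condition on $\xi_1+\xi_2,\xi_3,\dots,\xi_n$ and on the $\eta_i$. This fixes $\tilde s$ and leaves $\xi_1$ with a density. The determinant of $(\mathbf e_1(\tilde\beta_n),\mathbf e_2(\tilde\beta_n))$ is then a quadratic in $\xi_1$ with leading coefficient $\tilde s^{-3}-\tilde s^{-2}\ne0$. Thus $\widetilde{\mathcal R}_n$ is a.s. positive definite.

**A.2. Absence of roots.** Let $a=n^{-1}\sum_{i\le n,\ i\text{ odd}}\xi_i$. We work on the event

$$\eta_i=0\text{ for all }i,\qquad\bar\xi<0<a,\qquad\frac1n\sum_{i\le n}\xi_i^2\ge\frac34. \tag{9}$$

Let $s\in[1/2,3/2]$, and put

$$u=s-1,\qquad b=\frac{u^2(s+1)}4,\qquad f_i=s^{-1}\Big\{\xi_i-\frac{s^2-1}2\Big\}.$$

Apply the change of basis $\mathbf T(z_1,z_2)^T=(z_1,z_1-z_2)^T$ to the vectors in (7). For even $i$ we obtain $\mathbf T\mathbf w_i=(s,0)^T$ and $\mathbf T\mathbf e_i(\beta)=(f_i,0)^T$. For odd $i$ we obtain

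$$\mathbf T\mathbf w_i=(s,\,-su)^T,\qquad\mathbf T\mathbf e_i(\beta)=(f_i,\ s^{-2}u(\xi_i+b))^T .$$

Let $\mathbf G=\mathbf T\widetilde{\mathcal R}_n\mathbf T^T$. Evaluate these formulas at $\tilde s$, and use (8) and $|\xi_i|\le\sqrt3$. For large $n$,

$$G_{11}\ge\tfrac12,\qquad|G_{12}|\le C|\bar\xi|,\qquad0<G_{22}\le C\bar\xi^2 .$$

Since $\tilde{\mathbf g}_n(\beta)=\sum_i(\mathbf T\mathbf w_i)^T\mathbf G^{-1}\mathbf T\mathbf e_i(\beta)$, we have

$$n^{-1}\det(\mathbf G)\,\tilde{\mathbf g}_n(\beta)=G_{22}S_1-G_{12}S_2+G_{11}S_3,$$

where, with $\nu$ the proportion of odd indices,

$$S_1=\bar\xi-\frac{s^2-1}2,\qquad S_2=u\Big\{(s^{-1}-1)a+\nu\Big(\frac bs+\frac{s^2-1}2\Big)\Big\},\qquad S_3=-\frac{u^2}s(a+\nu b).$$

These satisfy

$$S_1\le-|\bar\xi|+\tfrac54|u|\le-\frac{|\bar\xi|}2+\frac{u^2}{|\bar\xi|},\qquad|S_2|\le Cu^2,\qquad S_3\le-\tfrac23au^2 .$$

Consequently, for an absolute constant $C_0$,

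$$n^{-1}\det(\mathbf G)\,\tilde{\mathbf g}_n(\beta)\le-\tfrac12G_{22}|\bar\xi|+\big(C_0|\bar\xi|-\tfrac13a\big)u^2 .$$

If (9) holds and $a>3C_0|\bar\xi|$, then $\tilde{\mathbf g}_n$ is strictly negative on $U=\{\beta:1/2\le e^{\beta-\beta_0}\le3/2\}$.

It remains to bound the probability of this event from below. All the $\eta_i$ vanish with probability $\prod_{k\ge2}(1-k^{-2})=1/2$, independently of the $\xi_i$. The last inequality in (9) has probability tending to 1. Finally, $n^{1/2}(a,\bar\xi-a)$ converges in law to $N(0,\mathbf I/2)$, and the conditions $\bar\xi<0$, $a>3C_0|\bar\xi|$ define a nonempty open cone. Their probability therefore has a positive lower limit. □
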